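\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Complexity Result for Gradient Descent with Locally $\alpha$-H\"older Continuous Gradients and a Random Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a fixed stepsize may stagnate on a strongly convex function whose gradient is only locally $\alpha$-H\"older continuous ($0<\alpha<1$). We determine how likely this is when the function is arbitrary but its minimizer is planted at a Gaussian point, as in randomly generated test problems. In dimension $n\ge2$, the number of iterations that the best fixed stepsize needs to come within $\varepsilon$ of the minimizer with probability $1-\eta$ is
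$\Theta(\min\{n/\eta,\ \varepsilon^{-2(1-\alpha)/(1+\alpha)}\}\log(\varepsilon^{-1}))$.
Linear convergence is therefore restored at every fixed confidence level. We also find the exact worst-case probability of convergence as $n\to\infty$, and we show that drawing the linear term at random, instead of the minimizer, does not prevent stagnation.
\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be continuously differentiable and $\mu$-strongly convex with respect to the Euclidean norm. A common way to turn $f$ into a test problem with a known solution is to pick a point $u^*$ and solve
\begin{equation}\label{opt:main}
\min_{u\in\R^n}\ f(u)-c^\top u,\qquad c=\nabla f(u^*).
\end{equation}
We say that the minimizer $u^*$ is \emph{planted}. This paper studies the gradient descent method
\begin{equation}\label{eq:gd}
u_{k+1}=u_k-\tau\,(\nabla f(u_k)-c)
\end{equation}
with a fixed stepsize $\tau>0$. Unless stated otherwise, $f$ is deterministic and $u^*$ has the normal distribution $N(0,\sigma^2I)$. The regularity condition is that of Chen, Kelley and Wang \cite{CKW25}.

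\begin{definition}
A map $g:\R^n\to\R^n$ belongs to $\cH(\alpha,\beta,\delta)$ if $\norm{g(u)-g(v)}\le\beta\norm{u-v}^\alpha$ whenever $\norm{u-v}\le\delta$. For fixed $\alpha\in(0,1)$ and $\mu,\beta,\delta>0$, let $\cF_n$ be the class of $\mu$-strongly convex differentiable functions on $\R^n$ with gradient in $\cH(\alpha,\beta,\delta)$. We put
\[
L=\beta\delta^{\alpha-1},\qquad p=\frac{2(1-\alpha)}{1+\alpha}.
\]
\end{definition}

We assume that $L>\mu$, since otherwise $\cF_n$ contains at most quadratics. The class is invariant under translations, so nothing is lost by giving $u^*$ mean zero.

For $f\in\cF_n$, method \eqref{eq:gd} need not converge, and the known guarantees let the stepsize tend to zero with the target accuracy. It is proved in \cite{CKW25} that $O(\log(\varepsilon^{-1})\varepsilon^{2\alpha-2})$ iterations suffice to reach $\norm{u_k-u^*}\le\varepsilon$ when $\norm{u_0-u^*}\le\delta$. The same authors later obtained $O(\log(\varepsilon^{-1})\varepsilon^{-p})$ for sums of terms with H\"older continuous gradients \cite{CKW26}, which is the best bound we know for a fixed stepsize. Earlier results for H\"older gradients are due to Devolder et al.\ \cite{DGN14} and Nesterov \cite{Nes15}. All these bounds allow the worst position of the minimizer. The experiments in \cite{CKW25}, however, draw $u^*$ from a normal distribution and then define $c$ as in \eqref{opt:main}. This suggests a question. \emph{For the worst $f$, how likely is stagnation at a planted minimizer, and what is the complexity at a given confidence level?}

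Average-case analyses in continuous optimization have mostly concerned random quadratics; see the discussion by Cortild and Cartis \cite{CC26}. For generic semialgebraic problems, Davis and Jiang \cite{DJ25} obtain local nearly linear convergence with a different method. Linear convergence is also known when smoothness is replaced by a quadratic upper bound at the minimizer, through the work of Guille-Escuret et al.\ \cite{GGGM21} and Goujaud et al.\ \cite{GTD22}. By Alexandrov's theorem such a bound holds at almost every point, but the theorem gives no control of its constant. We obtain this control by a classical volume argument for touching balls and paraboloids, used by McMullen \cite{McM74} and S{\l}odkowski \cite{Slo84}; see \cite[Section 3]{ACH23} and \cite[Section 3.3]{PR23}. We are not aware of an earlier application of this argument to iteration complexity, or of any matching lower bound.

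Our contributions are the following.
\begin{enumerate}
\item For every $f\in\cF_n$, with probability $1-O(n\tau)$, method \eqref{eq:gd} converges from every initial point at the rate $(1-\mu\tau)^k$ of the smooth case (Theorem \ref{thm:prob}). For $\tau=t/n$, the worst-case probability of global convergence tends to exactly $e^{-(L-\mu)t}$ (Corollary \ref{cor:limit}).
\item The complexity at confidence $1-\eta$ is $\Theta(\min\{n/\eta,\varepsilon^{-p}\}\log(\varepsilon^{-1}))$, uniformly in $n\ge2$, $\varepsilon$ and $\eta$ (Theorem \ref{thm:main}). This is the main result. Its lower bound uses a convex function built on a Poisson--Voronoi tessellation.
\item If $f$ is a smooth function plus a convex function with a globally H\"older continuous gradient, then the factor $n$ improves to $n^{(1+\alpha)/2}$ (Theorem \ref{thm:basic}).
\item If $c$ is drawn at random instead of $u^*$, then the probability of global convergence can be exponentially small in $n$, however small the stepsize is (Theorem \ref{thm:rhs}).
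\end{enumerate}

Before turning to general functions, we look at a case that can be computed by hand.

\begin{example}\label{ex:test}
The test function of \cite{CKW25} is
\[
f(u)=\frac12u^\top Au+\frac1{1+\alpha}\sum_{i=1}^n(u_i)_+^{1+\alpha},
\]
where $A$ is symmetric positive definite, and there $\sigma=1$. For real $t$ and $z\ne0$ we have $|t_+^\alpha-z_+^\alpha|\le|z|^{\alpha-1}|t-z|$. Hence, for all $u$,
\[
\norm{\nabla f(u)-\nabla f(u^*)}\le\bigl(\norm A+\max_i|u_i^*|^{\alpha-1}\bigr)\norm{u-u^*}.
\]
By Lemma \ref{le:step} below, convergence is linear as soon as the factor on the right is less than $1/\tau$. For $\tau<1/\norm A$, stagnation therefore has probability at most
\[
n\sqrt{2/\pi}\,\bigl(\tau^{-1}-\norm A\bigr)^{-1/(1-\alpha)}.
\]
This is below $10^{-4}$ when $n=50$, $\alpha=1/2$, $\tau=10^{-3}$ and $\norm A\le250$. The computation works because the singularities of $f$ lie on $n$ hyperplanes. For a general $f\in\cF_n$ they may be dense.
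\end{example}

\section{Convergence at Contact Points}

This section relates method \eqref{eq:gd} to the points at which a paraboloid touches the graph of $f$ from above.

\begin{definition}
For a convex, continuously differentiable $f$ and $\tau>0$, let
\[
D_\tau(z)=\sup_{u\in\R^n}\Bigl\{f(u)-f(z)-\nabla f(z)^\top(u-z)-\frac1{2\tau}\norm{u-z}^2\Bigr\}\ge0.
\]
The \emph{contact set} is the closed set $\Gamma_\tau(f)=\{z: D_\tau(z)=0\}$.
\end{definition}

Adding a linear function to $f$ changes neither $D_\tau$ nor $\Gamma_\tau(f)$. We write $G(u)=u-\tau\nabla f(u)$, so that \eqref{eq:gd} becomes $u_{k+1}-u^*=G(u_k)-G(u^*)$. The proof of the next lemma uses the argument behind \cite[Theorem 2.6]{GTD22}, with an error term.

\begin{lemma}\label{le:step}
Suppose that $f$ is continuously differentiable and $\mu$-strongly convex with $0\le\mu<1/\tau$. Then, for all $u,z\in\R^n$,
\begin{equation}\label{eq:step}
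\norm{G(u)-G(z)}^2\le(1-\mu\tau)^2\norm{u-z}^2+2\tau(1-\mu\tau)D_\tau(z).
\end{equation}
If $\mu>0$, the iterates of \eqref{eq:gd} satisfy
\begin{equation}\label{eq:iter}
\norm{u_k-u^*}^2\le(1-\mu\tau)^{2k}\norm{u_0-u^*}^2+D_\tau(u^*)/\mu.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\tau/(1-\mu\tau)$. The function
\[
h(v)=f(z+v)-f(z)-\nabla f(z)^\top v-\frac\mu2\norm v^2
\]
is convex, and $0\le h(v)\le D_\tau(z)+\norm v^2/(2s)$. With $e=u-z$ and $w=\nabla h(e)$, we have
\[
D_\tau(z)+\frac s2\norm w^2\ge h(sw)\ge h(e)+w^\top(sw-e)\ge s\norm w^2-w^\top e.
\]
Thus $\norm{e-sw}^2\le\norm e^2+2sD_\tau(z)$. Since $G(u)-G(z)=(1-\mu\tau)(e-sw)$, this gives \eqref{eq:step}. Iterating \eqref{eq:step} and using $2\tau(1-\mu\tau)/(1-(1-\mu\tau)^2)\le1/\mu$ gives \eqref{eq:iter}.
\end{proof}

\begin{lemma}\label{le:growth}
Let $f$ be convex with $\nabla f\in\cH(\alpha,\beta,\delta)$. Then, with $r=\norm{u-v}$,
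\begin{equation}\label{eq:growth}
\norm{\nabla f(u)-\nabla f(v)}\le Lr+\beta\min\{r,\delta\}^\alpha\le L(r+\delta).
\end{equation}
Moreover, $D_\tau(z)\le\frac12L\delta^2(2L\tau)^{2/p}$ for all $z$ if $\tau\le1/(2L)$.
\end{lemma}

\begin{proof}
Cutting the segment $[u,v]$ into $\lfloor r/\delta\rfloor$ pieces of length $\delta$ and one shorter piece proves \eqref{eq:growth}. Integrating its first inequality and using $L\le1/(2\tau)$, we obtain
\[
D_\tau(z)\le\sup_{r\ge0}\Bigl\{\frac{\beta r^{1+\alpha}}{1+\alpha}-\frac{r^2}{4\tau}\Bigr\}.
\]
The supremum is attained at $r=\delta(2L\tau)^{1/(1-\alpha)}$, where the value is at most $\beta r^{1+\alpha}/2$.
\end{proof}

\section{Probability of Stagnation}\label{sec:prob}

By \eqref{eq:iter}, stagnation is possible only if $u^*\notin\Gamma_\tau(f)$. We first show that the contact set is large. Let $B_r$ be the closed ball of radius $r$ centered at the origin, and for $0<\tau<1/L$ put
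\[
q=\frac{1-L\tau}{1-\mu\tau},\qquad a=\frac{L\tau\delta}{1-L\tau}.
\]
The case $\mu=0$ is allowed in Lemma \ref{le:volume} and Theorem \ref{thm:prob}.

\begin{lemma}\label{le:volume}
Let $f\in\cF_n$ and $0<\tau<1/L$. Then $G$ maps $\Gamma_\tau(f)$ onto $\R^n$, and for all $r>0$,
\[
\vol(\Gamma_\tau(f)\cap B_{r+a})\ge q^n\vol(B_r).
\]
\end{lemma}

\begin{proof}
We may assume that $\nabla f(0)=0$. Fix $y\in\R^n$. By \eqref{eq:growth}, the function
\begin{equation}\label{eq:slide}
u\mapsto f(u)-\frac1{2\tau}\norm{u-y}^2
\end{equation}
tends to $-\infty$ as $\norm u\to\infty$, so it has a maximizer $z$. The first-order condition is $G(z)=y$. Given this equation, the maximality of $z$ is equivalent to $D_\tau(z)=0$. Hence $G(\Gamma_\tau(f))=\R^n$.

By \eqref{eq:growth} again, $\norm z\le\norm y+L\tau(\norm z+\delta)$. Therefore the image of $\Gamma_\tau(f)\cap B_{r+a}$ under $G$ contains $B_{(1-L\tau)r}$. On the other hand, \eqref{eq:step} shows that $G$ is $(1-\mu\tau)$-Lipschitz on $\Gamma_\tau(f)$, so it multiplies the volume of a subset by at most $(1-\mu\tau)^n$. Comparing volumes proves the claim.
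\end{proof}

\begin{theorem}\label{thm:prob}
Let $f\in\cF_n$ and $0<\tau<1/L$. Then
\begin{equation}\label{eq:prob}
\Prob(u^*\in\Gamma_\tau(f))\ge q^n\exp\Bigl(-\frac{a\sqrt n}\sigma-\frac{a^2}{2\sigma^2}\Bigr).
\end{equation}
On this event, $\norm{u_k-u^*}\le(1-\mu\tau)^k\norm{u_0-u^*}$ for all $u_0\in\R^n$ and $k\ge0$. If $\tau\le1/(2L)$, then
\begin{equation}\label{eq:fail}
\Prob(u^*\notin\Gamma_\tau(f))\le L\tau\,(\sqrt n+\delta/\sigma)^2.
\end{equation}
\end{theorem}

\begin{proof}
Write the density of $u^*$ as $\varphi(\norm z)$. Since $\varphi$ is decreasing, Lemma \ref{le:volume} gives
\begin{align*}
\Prob(u^*\in\Gamma_\tau(f))&=\int_0^\infty\vol(\Gamma_\tau(f)\cap B_s)\,|\varphi'(s)|\rmd s
\ge q^n\int_a^\infty\vol(B_{s-a})\,|\varphi'(s)|\rmd s\\
&=q^n\int_{\R^n}\varphi(\norm z+a)\rmd z
=q^n\,\mathbb E\exp\Bigl(-\frac{a\norm{u^*}}{\sigma^2}-\frac{a^2}{2\sigma^2}\Bigr).
\end{align*}
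Jensen's inequality and $\mathbb E\norm{u^*}\le\sigma\sqrt n$ yield \eqref{eq:prob}. The rate follows from \eqref{eq:step}. If $\tau\le1/(2L)$, then $1-q\le L\tau$ and $a\le2L\tau\delta\le\delta$. The probability in \eqref{eq:fail} is thus at most
\[
n(1-q)+\frac{a\sqrt n}\sigma+\frac{a^2}{2\sigma^2}\le L\tau\Bigl(n+\frac{2\delta\sqrt n}\sigma+\frac{\delta^2}{\sigma^2}\Bigr).\qedhere
\]
\end{proof}

To show that Theorem \ref{thm:prob} is sharp, we use separable functions whose partial derivatives are fine staircases. A \emph{two-cycle} is a pair of distinct points that the iteration exchanges.

\begin{lemma}\label{le:stair}
Let $0<\lambda<L-\mu$. Let $S:\R\to\R$ be nondecreasing, with $S(t)-\lambda t$ being $1$-periodic and $\alpha$-H\"older continuous, and put $g(t)=\mu t+S(t)$.
\begin{enumerate}
\item There is $\rho>0$ such that, for all $\theta,b\in\R^n$, a function $f$ with
\begin{equation}\label{eq:sep}
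\partial_if(u)=\rho\,g(u_i/\rho+\theta_i)+b_i,\qquad i=1,\dots,n,
\end{equation}
belongs to $\cF_n$. In the variable $t=u_i/\rho+\theta_i$, the $i$th coordinate of \eqref{eq:gd} is
\begin{equation}\label{eq:scalar}
t_{k+1}=t_k-\tau(g(t_k)-\bar c),\qquad\bar c=(c_i-b_i)/\rho.
\end{equation}
\item For $0<\tau\le2/L$, iteration \eqref{eq:scalar} has a two-cycle if
\begin{equation}\label{eq:cycle}
g^{-1}(\bar c+v)-g^{-1}(\bar c-v)\le\tau v\quad\text{for some }v>0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Strong convexity and \eqref{eq:scalar} are immediate. Let $C$ be the H\"older constant of $S(t)-\lambda t$. For $r=\norm{u-v}\le\delta$,
\[
\norm{\nabla f(u)-\nabla f(v)}\le(\mu+\lambda)r+C\sqrt n\,\rho^{1-\alpha}r^\alpha
\le\bigl((\mu+\lambda)\delta^{1-\alpha}+C\sqrt n\,\rho^{1-\alpha}\bigr)r^\alpha.
\]
This is at most $\beta r^\alpha$ for small $\rho$, because $\mu+\lambda<L$.

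2. As $v\to\infty$, the left side of \eqref{eq:cycle} divided by $v$ tends to $2/(\mu+\lambda)>\tau$. So equality holds for some $v>0$, and then \eqref{eq:scalar} exchanges the points $g^{-1}(\bar c\pm v)$.
\end{proof}

\begin{theorem}\label{thm:stair}
Let $0<\tau\le1/L$ and $\zeta>0$, and let $u^*$ have any distribution on $\R^n$.
\begin{enumerate}
\item There is $f\in\cF_n$ for which \eqref{eq:gd} has a two-cycle with probability at least
\[
1-(1-(L-\mu)\tau)^n-\zeta.
\]
\item There is $f\in\cF_n$ for which, with probability at least $1-(1-(L-\mu)\tau/2)^n-\zeta$, method \eqref{eq:gd} fails to converge for Lebesgue almost every $u_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:sep} with $b=0$ and $\theta$ uniform on $[0,1]^n$, independent of $u^*$. The numbers $t_i^*=u_i^*/\rho+\theta_i$ are then independent and uniform modulo $1$. If a $1$-periodic Borel set $E\subset\R$ has measure $\omega$ per period, some $t_i^*$ lies in $E$ with probability $1-(1-\omega)^n$. By Fubini's theorem, the probability is at least this large for some fixed $\theta$. It suffices to find such sets $E$ on which \eqref{eq:scalar}, with $\bar c=g(t^*)$, has the required behavior.

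1. For an integer $N\ge2$, put $v=\lambda/N$ and $d=\tau\lambda/(N+1)$. Let $S$ increase linearly by $v$ on each ramp $[jd,jd+d/N]$, $0\le j<N$, and be locally constant on the rest of $[0,1]$. If $t^*$ lies between ramps $j$ and $j+1$, then
\[
g(jd)\le\bar c-v,\qquad g((j+1)d+d/N)\ge\bar c+v.
\]
Since $d+d/N=\tau v$, condition \eqref{eq:cycle} holds. Keeping the other coordinates at their optimal values, we obtain a two-cycle of \eqref{eq:gd}. These $t^*$ have measure $\omega=(N-1)(1-1/N)d$ per period, which tends to $(L-\mu)\tau$ as $N\to\infty$ and $\lambda\to L-\mu$.

2. Let $S$ have slope $2/\tau$ on $[0,\tau\lambda/2]$ and slope $0$ on the rest of $[0,1]$. The map in \eqref{eq:scalar} is piecewise linear with the nonzero slopes $-1-\mu\tau$ and $1-\mu\tau$, so every point has at most countably many preimages. If $t^*\in(0,\tau\lambda/2)$, then the unique fixed point $t^*$ is repelling. An orbit converges only if it lands on $t^*$, which happens for at most countably many $t_0$. Thus we may take $\omega=\tau\lambda/2$ and let $\lambda\to L-\mu$.
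\end{proof}

Let $P_n(\tau)$ be the infimum over $f\in\cF_n$ of the probability that \eqref{eq:gd} converges from every initial point. (This event is the complement of an analytic set, hence measurable.)

\begin{corollary}\label{cor:limit}
For every $t>0$ and $\sigma>0$, we have $\lim_{n\to\infty}P_n(t/n)=e^{-(L-\mu)t}$.
\end{corollary}

\begin{proof}
The number $P_n(\tau)$ lies between the right side of \eqref{eq:prob} and $(1-(L-\mu)\tau)^n$. For $\tau=t/n$ we have $a\sqrt n\to0$, and both bounds have the stated limit.
\end{proof}

For an individual $f$, the coefficient of $\tau$ in \eqref{eq:fail} can be identified. We use Alexandrov's theorem in the following form \cite[Theorem 1.2]{ACH23}, \cite[Chapter 6]{EG15}. The map $\nabla f$ has a derivative $\nabla^2f$ almost everywhere, and the distributional Laplacian of $f$ is a nonnegative measure $\Delta f=\tr\nabla^2f\rmd z+(\Delta f)_{\rm s}$, where $(\Delta f)_{\rm s}$ is singular.

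\begin{proposition}\label{pr:singular}
Let $f\in\cF_n$ and let $\gamma$ be the Gaussian density of $u^*$. Then
\[
\lim_{\tau\to0}\frac{\Prob(u^*\notin\Gamma_\tau(f))}{\tau}=\int\gamma\rmd(\Delta f)_{\rm s}.
\]
\end{proposition}

\begin{proof}
Assume that $\nabla f(0)=0$ and $\tau\le1/(2L)$. The preimages of $y$ under $G$ in $\Gamma_\tau(f)$ are the maximizers of \eqref{eq:slide}. Each is a subgradient at $y$ of the finite convex function $y\mapsto\max_u\{\tau f(u)-\norm u^2/2+y^\top u\}$. So almost every $y$ has exactly one. Almost everywhere on $\Gamma_\tau(f)$ we have $0\preceq\tau\nabla^2f\preceq I$, and the Lipschitz map $G|_{\Gamma_\tau(f)}$ has Jacobian $J=\det(I-\tau\nabla^2f)\in[0,1]$. The area formula gives $\int_{\Gamma_\tau(f)}(\gamma\circ G)J\rmd z=1$, and hence
\[
\frac{\Prob(u^*\notin\Gamma_\tau(f))}\tau=\int_{\Gamma_\tau(f)}\Bigl(\frac{\gamma\circ G-\gamma}\tau\,J-\gamma\,\frac{1-J}\tau\Bigr)\rmd z.
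\]

By \eqref{eq:growth}, the segment $[z,G(z)]$ has length at most $L\tau(\norm z+\delta)$, and its points have norm at least $(\norm z-\delta)/2$. So the first term has an integrable majorant independent of $\tau$. The second is bounded by $\gamma\tr\nabla^2f$, which is integrable because $\int\gamma\rmd\Delta f=-\int\nabla\gamma^\top\nabla f\rmd z<\infty$. Finally, \eqref{eq:growth} shows that every point of differentiability of $\nabla f$ lies in $\Gamma_\tau(f)$ for small $\tau$. By dominated convergence, the limit is $\int\gamma\rmd\Delta f-\int\gamma\tr\nabla^2f\rmd z$.
\end{proof}

In particular, stagnation has probability $o(\tau)$ whenever $\Delta f$ has no singular part, as in Example \ref{ex:test}.

\section{A Basic Complexity Result}

Theorem \ref{thm:prob} allows a stepsize that depends on the confidence level but not on the accuracy.

\begin{theorem}\label{thm:basic}
Let $0<\eta\le1/2$, and suppose that one of the following holds.
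\begin{enumerate}
\item $f\in\cF_n$ and $\tau^{-1}=L(\sqrt n+\delta/\sigma)^2/\eta$.
\item $f=f_0+h$ is $\mu$-strongly convex, $\nabla f_0$ is $L_0$-Lipschitz, $h$ is convex, $\nabla h$ is globally $\alpha$-H\"older continuous with constant $\beta$, and
\[
\tau^{-1}=L_0+4\Lambda/\eta,\qquad\Lambda=\beta\sigma^{\alpha-1}n^{(1+\alpha)/2}.
\]
\end{enumerate}
Then, with probability at least $1-\eta$, we have $\norm{u_k-u^*}\le\varepsilon$ for all $u_0$, all $\varepsilon>0$ and all
\[
k\ge\frac1{\mu\tau}\log\frac{\norm{u_0-u^*}}\varepsilon.
\]
\end{theorem}

\begin{proof}
The first case follows from Theorem \ref{thm:prob}. In the second case, $\nabla h\in\cH(\alpha,\beta,\delta)$ for every $\delta$. Apply \eqref{eq:fail} to $h$, with strong convexity parameter $0$, with $\delta=\sigma\sqrt n$, and with stepsize $s=\eta/(4\Lambda)$. Then $L=\Lambda/n$, and $\Prob(u^*\notin\Gamma_s(h))\le4s\Lambda=\eta$. Since $\tau^{-1}=L_0+s^{-1}$, we have $\Gamma_s(h)\subset\Gamma_\tau(f)$. Comparing gradients at distant points shows that $\mu\le L_0<1/\tau$, so \eqref{eq:iter} applies.
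\end{proof}

For fixed problem constants and fixed $\eta$, the second bound is $O(n^{(1+\alpha)/2}\log(\varepsilon^{-1}))$. It grows more slowly with $n$ than the general $O(n\log(\varepsilon^{-1}))$ bound for cutting-plane methods \cite{Bub15}.

\begin{remark}
The power of $n$ in the second stepsize cannot be lowered. Put $\lambda=\frac12\beta(2\sigma\sqrt n)^{\alpha-1}$ and suppose that $\tau<\min\{1/\mu,2/\lambda\}$. Take $S$ from the second part of the proof of Theorem \ref{thm:stair}. Let $f_0=\frac\mu2\norm\cdot^2$ and $\partial_ih(u)=\rho S(\Pi(u_i)/\rho)$, where $\Pi$ is the projection onto $[-\sigma,\sigma]$. At distance $r$, the gradients of $h$ differ by at most $\lambda\min\{r,2\sigma\sqrt n\}+C\sqrt n\rho^{1-\alpha}r^\alpha$, which is at most $\beta r^\alpha$ for small $\rho$. As $\rho\to0$, the probability that a given coordinate of $u^*$ is repelling tends to $\Prob(|u_i^*|<\sigma)\,\tau\lambda/2>\tau\lambda/3$. Since $n\lambda\ge\Lambda/4$, for small $\rho$ the method fails to converge for almost every $u_0$ with probability at least $1-e^{-\tau\Lambda/12}$.
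\end{remark}

\section{A Sharp Complexity Result}

We now determine the complexity jointly in the dimension, the accuracy and the confidence. The initial points and the stopping criterion are those of \cite[Theorem 3]{CKW25}.

\begin{definition}\label{def:K}
Let $K^*(n,\varepsilon,\eta)$ be the least integer $K$ for which some $\tau>0$ has the following property. For every $f\in\cF_n$, with probability at least $1-\eta$,
\[
\min_{0\le k\le K}\norm{u_k-u^*}\le\varepsilon\quad\text{for all }u_0\text{ with }\norm{u_0-u^*}\le\delta.
\]
\end{definition}

\begin{theorem}\label{thm:main}
There are constants $C_1,C_2>0$, depending only on $\alpha$, $L/\mu$ and $\delta/\sigma$, such that for all $n\ge2$, $0<\varepsilon\le\delta/2$ and $0<\eta\le1/2$,
\[
C_1\min\Bigl\{\frac n\eta,\Bigl(\frac\delta\varepsilon\Bigr)^p\Bigr\}\log\frac\delta\varepsilon
\ \le\ K^*(n,\varepsilon,\eta)\ \le\
C_2\min\Bigl\{\frac n\eta,\Bigl(\frac\delta\varepsilon\Bigr)^p\Bigr\}\log\frac\delta\varepsilon.
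\]
\end{theorem}

The staircases of Section \ref{sec:prob} do not give the lower bound, because their cycles are too close to $u^*$. We need cycles at a distance of order $\tau^{1/p}$, the largest allowed by Lemmas \ref{le:step} and \ref{le:growth}, that still occur with probability of order $\min\{n\tau,1\}$. To obtain them, we insert thin layers along the facets of a Voronoi tessellation. When $u^*$ lies in a layer, the iterates jump back and forth across it. The function depends on one further variable in different ways inside and outside the layer, and this displaces the cycle.

We begin with a smoothing lemma whose constants do not depend on the dimension. It uses the regularization of Lasry and Lions \cite{LL86}.

\begin{lemma}\label{le:smooth}
Let $H$ be a convex function on a Euclidean space with $-7\le H(u)-\frac12\norm u^2\le1$, and let $\vartheta>0$. There is a differentiable convex function $\Phi$ such that
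\begin{enumerate}
\item $\norm{\nabla\Phi(u)-u}\le4$ for all $u$, and $\nabla\Phi$ is $(1+16/\vartheta)$-Lipschitz;
\item $\nabla\Phi(u)=\nabla H(u)$ whenever $H$ coincides, within distance $\vartheta$ of $u$, with a quadratic function whose Hessian is at most $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w$ is a subgradient of $H$ at $u$, then
\[
\tfrac12\norm w^2+1\ge H(w)\ge\tfrac12\norm u^2-7+w^\top(w-u),
\]
so $\norm{w-u}\le4$. Let $\nu^{-1}=1+16/\vartheta$ and define
\[
H^+(y)=\sup_e\Bigl\{H(y+e)-\frac{\norm e^2}{2\nu}\Bigr\},\qquad
\Phi(u)=\min_y\Bigl\{H^+(y)+\frac{\norm{u-y}^2}{2\nu}\Bigr\}.
\]
The function $H^+$ is convex and at most $1+\norm y^2/(2-2\nu)$. Its Moreau envelope $\Phi$ is therefore convex with a $\nu^{-1}$-Lipschitz gradient. Taking $e=u-y$ gives $\Phi\ge H$, and taking $y=(1-\nu)u$ gives $\Phi(u)\le\frac12\norm u^2+1$. So the subgradient bound also applies to $\Phi$, which proves the first assertion.

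Let $u$ be as in the second assertion and let $w=\nabla H(u)$. We claim that
\[
H(u+e)\le H(u)+w^\top e+\norm e^2/(2\nu)\quad\text{for all }e.
\]
For $\norm e\le\vartheta$ this follows from the hypothesis. For $\norm e>\vartheta$ it holds because subgradients at distance $r$ differ by at most $r+8$, so the remainder is at most $\frac12\norm e^2+8\norm e$. The claim gives $H^+(u-\nu w)\le H(u)-\frac\nu2\norm w^2$, and hence $\Phi(u)\le H(u)$. Thus $\Phi-H$ attains its minimum at $u$, and the gradients agree there.
\end{proof}

\begin{lemma}\label{le:voronoi}
Let $m\ge1$ and $0<t\le1/(16m)$. There is a random convex function $\Phi$ on $\R^m\times\R$, with $\norm{\nabla\Phi(u)-u}\le4$ and with a $(1601/t)$-Lipschitz gradient, for which each fixed point $(x_0,y_0)$ has the following property with probability at least $mt/1300$. There are $d\in\R^m$ and $\xi\in\R$ with $0<\norm d\le2$ and $\sqrt t/8\le|\xi|\le\sqrt t$ such that
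\begin{equation}\label{eq:layer}
\nabla\Phi(x_0\pm td,\,y)-\nabla\Phi(x_0,y_0)=(\pm d,\ y-y_0-\xi)\quad\text{for all }y\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be a homogeneous Poisson point process on $\R^m$ with one point per unit ball on average. Let $r_1(x)\le r_2(x)$ be the distances from $x$ to the two nearest points of $X$. Let $Z=\sqrt t\,(\mathbb Z+\theta)$, where $\theta$ is uniform on $[0,1]$ and independent of $X$. Define
\begin{equation}\label{eq:H}
H(x,y)=\frac{\norm x^2+y^2}2-\frac12\min\Bigl\{r_1(x)^2,\ \frac{r_1(x)^2+r_2(x)^2-t}2+\dist(y,Z)^2,\ 9\Bigr\}.
\end{equation}
This is the supremum of three families of convex functions, one for each entry of the minimum. The first consists of the functions $x_1^\top x-\frac12\norm{x_1}^2+\frac12y^2$ with $x_1\in X$. The second consists of affine functions with gradients $(\frac12(x_1+x_2),\bar y)$, where $x_1\ne x_2$ are in $X$ and $\bar y\in Z$. The third is the single function $\frac12(\norm x^2+y^2-9)$. So $H$ is convex, and it satisfies the bounds in Lemma \ref{le:smooth}. Let $\Phi$ be given by that lemma with $\vartheta=t/100$.

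Fix $(x_0,y_0)$. With probability $e^{-3}/2$, the regions where $\norm{x-x_0}^m$ lies in $[0,1]$, $(1,2]$ and $(2,3]$ contain $0$, $2$ and $0$ points of $X$, respectively. Condition on this event and label the two points $x_1,x_2$ in random order. The numbers $v_i=\norm{x_i-x_0}^m$ are uniform on $[1,2]$, the directions of $x_i-x_0$ are uniform, and all of these are independent. Hence the events
\[
(x_1-x_0)^\top(x_2-x_0)\le0,\qquad|v_1-v_2|\le\frac{mt}8,\qquad\frac{\sqrt t}8\le\dist(y_0,Z)\le\frac{3\sqrt t}8
\]
are independent, with probabilities at least $1/2$, $mt/8$ and $1/2$. All four events occur with probability at least $e^{-3}mt/64\ge mt/1300$. Assume that they do.

Let $\bar y$ be the point of $Z$ nearest to $y_0$, and put
\[
d=\tfrac12(x_1-x_2),\qquad\xi=\bar y-y_0,\qquad\ell(x)=\tfrac12\bigl(\norm{x-x_2}^2-\norm{x-x_1}^2\bigr).
\]
Then $1/2\le\norm d^2\le4$, and $\ell$ is affine with gradient $2d$. The derivative of $v^{2/m}$ on $[1,2]$ is at most $4/m$, so $|\ell(x_0)|\le t/4$. It follows that $\pm\ell(x_0\pm td)\ge3t/4$.

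Suppose that $\norm{x-x_0}\le3t$. Since $3^{1/m}-2^{1/m}\ge\log(3/2)/m>6t$, the two points of $X$ nearest to $x$ are $x_1$ and $x_2$. Also $r_1(x)<3$, so the third entry in \eqref{eq:H} is inactive. The second entry minus the first equals
\[
\psi(x,y)=|\ell(x)|+\dist(y,Z)^2-t/2.
\]
Within distance $\vartheta$ of $(x_0,y_0)$ we have $|\ell(x)|\le0.29t$ and $|y-\bar y|\le0.4\sqrt t$. So $\psi<0$ there, and $H$ is affine with gradient $(\frac12(x_1+x_2),\bar y)$. If instead $x$ is within distance $\vartheta$ of $x_0+td$, then $\ell(x)\ge0.71t$. So $\psi>0$ for every $y$, and $H(x,y)=x_1^\top x-\frac12\norm{x_1}^2+\frac12y^2$. The same holds near $x_0-td$ with $x_2$ in place of $x_1$. By Lemma \ref{le:smooth},
\[
\nabla\Phi(x_0,y_0)=\bigl(\tfrac12(x_1+x_2),\bar y\bigr),\quad
\nabla\Phi(x_0+td,y)=(x_1,y),\quad\nabla\Phi(x_0-td,y)=(x_2,y),
\]
which proves \eqref{eq:layer}.
\end{proof}

\begin{proposition}\label{pr:far}
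There are $c_1,c_2>0$, depending only on $\alpha$ and $L/\mu$, with the following property. Let $n\ge2$ and $0<\tau\le2/L$, and let $u^*$ have any distribution on $\R^n$. Then there is $f\in\cF_n$ for which, with probability greater than $\frac12\min\{c_1nL\tau,1\}$, method \eqref{eq:gd} has a two-cycle $\{u_+,u_-\}$ with
\[
c_2\,\delta\,(L\tau)^{1/p}\le\norm{u_\pm-u^*}\le\delta.
\]
\end{proposition}

\begin{proof}
Put
\[
\lambda=\frac{L-\mu}{16},\qquad t=\frac{\lambda\tau}{2-\mu\tau},\qquad\rho=\delta\Bigl(\frac{t^\alpha}{2048}\Bigr)^{1/(1-\alpha)}.
\]
Then $\lambda\tau/2\le t\le1/16$, so the integers
\[
m=\min\{n-1,\lfloor1/(16t)\rfloor\},\qquad N=\min\{\lfloor n/(m+1)\rfloor,2^{16}\}
\]
are positive. Choose $N$ disjoint blocks $u^{(1)},\dots,u^{(N)}$ of $m+1$ coordinates. Let $\Phi_1,\dots,\Phi_N$ be copies of the function in Lemma \ref{le:voronoi}, independent of each other and of $u^*$, and set
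\[
f(u)=\frac\mu2\norm u^2+\lambda\rho^2\sum_{j=1}^N\Phi_j(u^{(j)}/\rho).
\]
This function is $\mu$-strongly convex. For $r=\norm{u-v}\le\delta$,
\begin{align*}
\norm{\nabla f(u)-\nabla f(v)}&\le\mu r+\lambda\min\{1601\,r/t,\ r+8\sqrt N\rho\}\\
&\le(\mu+\lambda)r+2048\,\lambda\,(r/t)^\alpha\rho^{1-\alpha}
\le(\mu+2\lambda)\delta^{1-\alpha}r^\alpha\le\beta r^\alpha.
\end{align*}
Hence $f\in\cF_n$.

Suppose that the event of Lemma \ref{le:voronoi} occurs for some $\Phi_j$ at $z=(x_0,y_0)=(u^*)^{(j)}/\rho$. Keep all coordinates outside this block equal to those of $u^*$. In the variable $w=u^{(j)}/\rho$, method \eqref{eq:gd} is the map
\[
w\mapsto w-\mu\tau(w-z)-\lambda\tau(\nabla\Phi_j(w)-\nabla\Phi_j(z)).
\]
Consider the points
\[
w_\pm=\Bigl(x_0\pm td,\ y_0+\frac{\lambda\xi}{\lambda+\mu}\Bigr).
\]
By \eqref{eq:layer}, the map leaves their last coordinate unchanged. It sends $x_0\pm td$ to $x_0\mp td$, because $(1-\mu\tau)t-\lambda\tau=-t$. So they form a two-cycle. The corresponding points $u_\pm$ satisfy
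\[
\frac{\lambda\rho\sqrt t}{8(\lambda+\mu)}\le\norm{u_\pm-u^*}\le\rho(2t+\sqrt t)\le\delta.
\]
Since $\frac\alpha{1-\alpha}+\frac12=\frac1p$ and $t\ge\lambda\tau/2$, the left side is at least $c_2\delta(L\tau)^{1/p}$.

The event occurs in some block with probability at least $1-\exp(-Nmt/1300)$. If $N=\lfloor n/(m+1)\rfloor$, then $Nm\ge n/4$. Otherwise $N=2^{16}$ and $m<n-1$, so $m\ge1/(32t)$ and $Nmt\ge2048$. In both cases the probability is at least $1-e^{-s}>s/2$, where $s=\min\{nt/5200,1\}$. By Fubini's theorem, the probability over $u^*$ alone is at least $1-e^{-s}$ for some realization of $\Phi_1,\dots,\Phi_N$. This proves the claim with $c_1=\lambda/(10400L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:basic} gives the upper bound with $n/\eta$. The bound with $(\delta/\varepsilon)^p$ is that of \cite{CKW26}, and for the class $\cF_n$ it is obtained as follows. Choose $\tau$ so that $2L\tau=(\mu/L)^{p/2}(\varepsilon/\delta)^p$. By Lemma \ref{le:growth}, $D_\tau(u^*)/\mu\le\varepsilon^2/2$. Then \eqref{eq:iter} gives $\norm{u_k-u^*}\le\varepsilon$ for $k\ge(\mu\tau)^{-1}\log(\sqrt2\delta/\varepsilon)$.

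For the lower bound, let $\tau$ and $K$ have the property in Definition \ref{def:K}. The class $\cF_n$ contains a quadratic whose Hessian has the eigenvalues $\mu$ and $L$. Starting at distance $\delta$ along an eigenvector, we see that $\chi^K\delta\le\varepsilon$, where
\[
\chi=\max\{|1-\mu\tau|,|1-L\tau|\}\ge\frac{L-\mu}{L+\mu}.
\]
Thus $\chi<1$ and $\tau<2/L$. Since $\log(1/\chi)\le(1-\chi)/\chi\le\mu\tau/\chi$, we obtain
\begin{equation}\label{eq:Klow}
K\ge\frac{L-\mu}{L+\mu}\cdot\frac1{\mu\tau}\log\frac\delta\varepsilon.
\end{equation}

Now take $f$ from Proposition \ref{pr:far}. If $c_2\delta(L\tau)^{1/p}>\varepsilon$, then the method started at $u_+$ never reaches accuracy $\varepsilon$. In that case $\frac12\min\{c_1nL\tau,1\}<\eta\le\frac12$, so $c_1nL\tau<2\eta$. Consequently, we always have
\[
\frac1{L\tau}\ge\min\Bigl\{\frac{c_1n}{2\eta},\ \Bigl(\frac{c_2\delta}\varepsilon\Bigr)^p\Bigr\}.
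\]
Substituting this into \eqref{eq:Klow} proves the lower bound.
\end{proof}

\section{Random Linear Terms}

One may also generate a problem by drawing $c$ directly and letting it determine the minimizer. The outcome is then very different.

\begin{theorem}\label{thm:rhs}
Let $c$ have any distribution on $\R^n$, and let $\zeta>0$. There is $f\in\cF_n$ such that, with probability at least $1-(\mu/L)^n-\zeta$, method \eqref{eq:gd} has a two-cycle for every $\tau\in(0,2/L]$.
\end{theorem}

\begin{proof}
Let $T\subset[0,1]$ be the symmetric Cantor set with ratio $2^{-1/\alpha}$. It is a null set, and its Cantor function is $\alpha$-H\"older continuous. In Lemma \ref{le:stair}, let $S$ be $\lambda$ times this function on $[0,1]$. The function $g$ maps $[0,1]$ onto an interval of length $\mu+\lambda$, and it maps the gaps of $T$ onto a set of measure $\mu$. So $E=g(T+\mathbb Z)$ has period $\mu+\lambda$ and measure $\lambda$ per period. The increasing Lipschitz function $g^{-1}$ maps $E$ onto a null set, so its derivative vanishes at almost every $\bar c\in E$. For these $\bar c$, condition \eqref{eq:cycle} holds for every $\tau>0$.

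In \eqref{eq:sep}, take $\theta=0$ and $b$ uniform on $[0,\rho(\mu+\lambda)]^n$, independent of $c$. Some coordinate has such a value of $\bar c$ with probability $1-(\mu/(\mu+\lambda))^n$. We choose $\lambda$ close to $L-\mu$ and fix $b$ by Fubini's theorem.
\end{proof}

The base $\mu/L$ is the correct one for widely spread distributions. Indeed, $\nabla f$ multiplies volumes by at least $\mu^n$. So by Lemma \ref{le:volume} and \eqref{eq:growth}, the set $\nabla f(\Gamma_\tau(f))$ has lower density at least $(q\mu/L)^n$ in large balls, and $q\to1$ as $\tau\to0$.

\section{Conclusion}

When the minimizer is planted at a Gaussian point, gradient descent with the best fixed stepsize has complexity $\Theta(\min\{n/\eta,\varepsilon^{-2(1-\alpha)/(1+\alpha)}\}\log(\varepsilon^{-1}))$ on strongly convex functions with locally $\alpha$-H\"older continuous gradients. Once $\varepsilon$ is small in terms of $n$ and $\eta$, the H\"older exponent no longer affects the order of the complexity. Test problems generated in this way are therefore unlikely to show the stagnation that the worst-case theory allows for small stepsizes. To observe it, one should place the minimizer at a singular point of $f$.

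Our lower bounds concern method \eqref{eq:gd} only, and the one in Theorem \ref{thm:main} uses a worst-case initial point. We do not know whether a method with momentum can reduce the factor $n/\eta$ to its square root.

\end{document}
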